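Claude

*Autonomous unpublished manuscript*

Research Note

# A PAC-learnability dichotomy for moded Horn clauses of bounded arity and fan-out, assuming juntas are hard

## Abstract

A declarative bias is the set of clauses from which a learner builds its theories. We classify the PAC-learnable biases among all sets of function-free moded Horn clauses of bounded arity and fan-out, with no closure condition on the set. Learners may use advice, and we assume that $k$-juntas cannot be learned with an exponent independent of $k$. Such a bias is then learnable from interpretations if and only if it has polynomially many clauses of each size and bounded treewidth. When both conditions hold, the elimination algorithm of De Raedt and Džeroski learns whole theories from positive examples with one-sided error. When either fails, not even single clauses are learnable, whatever the form of the hypothesis. For statistical query learners, the lower bound in terms of the number of clauses is unconditional. We also prove weaker conditional bounds for unbounded fan-out, and show that the dichotomy fails if the fan-out bound is dropped or repeated calls are allowed.

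## 1. Introduction

De Raedt and Džeroski [12] proved that clausal theories with at most $k$ literals per clause, each of size at most $j$, are PAC-learnable from finite models. Their algorithm, like Valiant's for $k$-CNF [28], lists the admissible clauses and discards those that an example falsifies. They observed that it works for any subset of these clauses, and related this to the languages then being designed for specifying declarative bias. They also hoped that learning from interpretations would admit stronger results.

This raises the question of which biases are learnable. Known negative results concern particular large languages, such as the language of all chain clauses [11], or classes containing such a language [8]. They say nothing about a carefully chosen subset, and choosing a subset is the purpose of a bias. In propositional learning, many exponentially large classes have efficient learners. One might therefore hope for a large bias whose structure lets a learner avoid enumeration.

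We show that no such bias exists within a broad family, provided juntas are hard to learn. The family consists of the function-free *moded* Horn clauses of bounded arity and fan-out. Roughly, the body of such a clause computes new variables from old ones, never repeats a call, and branches boundedly. It may be long, recursive and cyclic. Our main result, for learners with advice and under the junta hypothesis, is that an *arbitrary* set of these clauses is PAC-learnable exactly when it is polynomially sparse and has bounded treewidth. So whenever any polynomial-time algorithm learns single clauses of such a bias, elimination learns all its theories. Under a stronger form of the hypothesis, elimination is optimal up to a polynomial for every such bias of bounded treewidth, whatever its size.

The main difficulty is that the lower bound may use nothing about the bias except its cardinality. We give the variables of many clauses forced addresses, build interpretations that run an automaton over the text of a clause, and extract independent indices from that text by hashing.

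Section 2 defines moded clauses, and Section 3 gives the learning model and the hardness hypotheses. Section 4 proves the dichotomy and its corollaries. Section 5 examines the restrictions. Section 6 discusses earlier work and concludes.

## 2. Moded clauses and declarative bias

Fix a constant $a$ and a finite or infinite list $p_1,p_2,\dots$ of predicate symbols, each of arity between $1$ and $a$. All clauses in this paper are Horn clauses $H\leftarrow B_1,\dots,B_\ell$ or $\leftarrow B_1,\dots,B_\ell$, with $\ell\ge1$ and with variables as the only terms. Bodies are sets, and clauses that differ by a renaming of variables are identified. A *theory* is a set of clauses.

An *interpretation* is a finite set of ground facts whose arguments are constants. A clause $c$ is *false* in $I$ if there is a substitution $\theta$ with $\mathrm{body}(c)\theta\subseteq I$ and, when $c$ has a head, $\mathrm{head}(c)\theta\notin I$. Otherwise $c$ is true in $I$. A *model* of a theory is an interpretation in which all its clauses are true.

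Each predicate has one *mode*, which marks a nonempty set of its argument positions as inputs ($+$) and the others as outputs ($-$). A predicate without outputs is a *test*. Modes constrain clauses only, so an interpretation may contain any facts.

**Definition 1.** A clause is *moded* if there are a variable $X_0$, called the *root*, and an ordering of the body such that:

- (M1) every input argument of a body atom is $X_0$ or an output argument of an earlier body atom;
- (M2) no variable occupies two output positions in the body, and $X_0$ occupies none;
- (M3) no two body atoms have the same predicate and the same input arguments;
- (M4) the head, if present, is not a body atom, and all its variables occur in the body.

Conditions (M1) and (M2) are versions of well-modedness and simple modedness [1]. Condition (M3) forbids repeated calls. Condition (M4) requires range-restriction and excludes tautologies.

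The root has *depth* $0$. The outputs of a body atom have depth one more than the greatest depth of its inputs. The *anchor* of the atom is its leftmost input of greatest depth. The *fan-out* of a clause is the largest number of body atoms with the same anchor. The *graph* of a clause joins two variables when they occur together in a body atom, and the *treewidth* of the clause is that of its graph.

**Example 2.** With modes $r_i(+,-)$, a non-tautological chain clause

$$h(X_0,X_\ell)\leftarrow r_1(X_0,X_1),\,r_2(X_1,X_2),\dots,r_\ell(X_{\ell-1},X_\ell)$$

is moded and has fan-out $1$. The predicates $h,r_1,\dots,r_\ell$ need not be distinct. The flattened quicksort clause

$$\begin{aligned}\mathit{sort}(X,S)\leftarrow{}&\mathit{split}(X,A,B),\ \mathit{partition}(A,B,C,D),\ \mathit{sort}(C,E),\\&\mathit{sort}(D,F),\ \mathit{cons}(A,F,Y),\ \mathit{append}(E,Y,S)\end{aligned}$$

is also moded with fan-out $1$. Here the modes are $\mathit{split}(+,-,-)$, $\mathit{partition}(+,+,-,-)$, $\mathit{sort}(+,-)$, $\mathit{cons}(+,+,-)$ and $\mathit{append}(+,+,-)$.

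Bounded fan-out does not bound treewidth. Adding a test on each pair $X_i,X_{i+t}$ of a long chain gives fan-out $2$ and a graph containing a $t\times t$ grid. On the other hand, over a finite vocabulary with one input per predicate, both fan-out and treewidth of moded clauses are bounded.

**Definition 3.** A *bias* is any set $L$ of clauses. It is *moded* if all its clauses are. For $n\ge2$, let $L_n$ consist of the clauses of $L$ that have at most $n$ body atoms and use only the first $n$ predicates. Put $N(n)=|L_n|$. The bias is *sparse* if $N(n)$ is bounded by a polynomial.

## 3. PAC-learning

The target is a theory $W\subseteq L_n$ with at most $s$ clauses. Examples are interpretations encoded in at most $m$ bits, drawn independently from an unknown distribution. The models of $W$ are the positive examples. The learner is given $n$, $m$, $s$, $\varepsilon$ and $\delta$.

**Definition 4.** The *theories of $L$ are PAC-learnable* if some algorithm, given labelled examples, runs in time polynomial in $n,m,s,1/\varepsilon,1/\delta$ and, with probability at least $1-\delta$, outputs a Boolean circuit of error at most $\varepsilon$. The *clauses of $L$ are PAC-learnable* if this holds for $s=1$.

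**Definition 5.** The theories of $L$ are *learnable from positive examples with one-sided error* if some algorithm does the following for every $W\subseteq L_n$. It draws a number of models of $W$ that is polynomial in $n,1/\varepsilon,1/\delta$, and runs in time polynomial in these parameters and $m$. It outputs a theory $T\subseteq L$ that entails $W$ and can be evaluated in polynomial time. With probability at least $1-\delta$, a fresh model falsifies $T$ with probability at most $\varepsilon$.

Definition 5 implies Definition 4. Run the algorithm on the positive part of a large sample, and output the circuit that rejects everything if that part is too small.

An arbitrary bias need not be decidable. We therefore allow learners an *advice* string that depends on $L$ and the numerical parameters, and count its length in the running time. This strengthens the lower bounds. Our upper bounds use advice only to list $L_n$, so they are uniform whenever this list can be computed efficiently.

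Some hardness hypothesis is needed, because if $\mathrm P=\mathrm{NP}$ then Occam's razor [6] makes every bias of bounded treewidth PAC-learnable. A *$k$-junta on $v$ variables* is a function $x\mapsto f(x_{z_1},\dots,x_{z_k})$, where $x\in\{0,1\}^{\mathbb Z_v}$, $z_i\in\mathbb Z_v$ and $f:\{0,1\}^k\to\{0,1\}$. Let $\tau_k(v)$ be the least size of a randomized circuit that learns these functions from labelled examples, under every distribution, to error $1/4$ with probability $2/3$.

**Definition 6.** The *junta hypotheses* are the following statements.

- (J) For every $c$ there is a $k$ such that $\tau_k(v)>v^c$ for all large $v$.
- (J⁺) There is a $\gamma>0$ such that $\tau_k(v)\ge(v/k)^{\gamma k}$ for all large $v$ and all $1\le k\le v/2$.

Hypothesis (J⁺) says that exhaustive search is optimal up to a polynomial, and it implies (J). These are non-uniform, distribution-free forms of a familiar conjecture [5, 22]. Even for the uniform distribution, the best exponent we know of is about $0.6k$ [27].

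Logarithms are binary. We write $C_k$ for constants that may depend on $k$, the bias and the learner. Exponents written $O(1)$, $c'$ or $c''$ inside proofs do not depend on $k$.

## 4. Learnability result

Fig. 1 shows the algorithm of [12], run on $L_n$.

> **Eliminate**$(L_n,\varepsilon,\delta)$
>
> 1. $T:=L_n$
> 2. repeat $\lceil (N(n)+\ln(1/\delta))/\varepsilon\rceil$ times: draw a model $I$ and remove from $T$ the clauses false in $I$
> 3. return $T$

Fig. 1. Learning by elimination.

**Theorem 7.** *Assume (J), and let $L$ be a moded bias of bounded arity and fan-out. For learners with advice, the following are equivalent.*

- *(i) The clauses of $L$ are PAC-learnable.*
- *(ii) The theories of $L$ are learnable from positive examples with one-sided error.*
- *(iii) $L$ is sparse and has bounded treewidth.*

The proof uses four lemmas, none of which needs a hardness hypothesis. The first forces the variables of many clauses to take prescribed values. It is a fingerprinting argument in the spirit of [20], and holds for any fan-out.

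**Lemma 8.** *There is a constant $C$, depending only on $a$, with the following property. If $L$ is moded and $L_n\ne\emptyset$, then there are $K\subseteq L_n$, an interpretation $S$ and injective ground substitutions $\alpha_c$ for $c\in K$ such that:*

- *(a) $|K|\ge N(n)/n^C$ and $n|S|\le n^C$;*
- *(b) $\alpha_c$ is the only substitution that maps $\mathrm{body}(c)$ into $S$;*
- *(c) the sets $G_c=\mathrm{body}(c)\alpha_c$ are pairwise distinct and have a common size $\ell$;*
- *(d) if $c$ has a head, then $\mathrm{head}(c)\alpha_c\notin S$;*
- *(e) the constants of $S$ have levels, and the level of $X\alpha_c$ is the depth of $X$.*

**Proof.** Call the elements of

$$U=\{o\}\cup\bigl(\{1,\dots,n\}\times\{1,\dots,(an)^2\}\bigr)$$

*addresses*. The address $o$ has level $0$, and $(d,r)$ has level $d$.

Consider each triple $(p,\bar u,i)$, where $p$ is one of the first $n$ predicates, $\bar u$ assigns addresses of level below $n$ to its inputs, and $i$ is an output position. Choose independently an address $F(p,\bar u,i)$, uniformly among those whose level exceeds the greatest level in $\bar u$ by one. For $c\in L_n$, let $\alpha_c$ send the root to $o$ and compute the outputs of successive body atoms by $F$. This gives (e).

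A clause has at most $an$ variables. Reveal their addresses in order. As long as the addresses seen so far are distinct, (M3) ensures that the next triple has not been consulted for this clause, so its value is fresh. Hence $\alpha_c$ fails to be injective with probability at most $\binom{an}{2}/(an)^2\le1/2$. Fix $F$ so that $\alpha_c$ is injective for at least half of $L_n$.

Classify these clauses by their number $\ell$ of body atoms, their greatest depth $D$, and the atom $\mathrm{head}(c)\alpha_c$ or its absence. There are at most $n(n+1)(n|U|^a+1)$ classes. Let $K$ be a largest class and put $S=\bigcup_{c\in K}G_c$. Since $|S|\le n|U|^a$, property (a) holds for a suitable $C$.

By (M4) and injectivity, the common head atom lies in no $G_c$, which proves (d). If $G_c=G_{c'}$, then $\alpha_c$ followed by the inverse of $\alpha_{c'}$ renames $c$ into $c'$, which proves (c).

For (b), let $\theta$ map $\mathrm{body}(c)$ into $S$. The outputs of every fact of $S$ are obtained from its inputs by $F$. Therefore $X_0\theta$ determines $\theta$, and by induction

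$$\mathrm{level}(X\theta)=\mathrm{level}(X_0\theta)+\mathrm{depth}(X).$$

Some variable has depth $D$, and no address in $S$ has level above $D$. Thus $X_0\theta=o$ and $\theta=\alpha_c$. $\square$

We next write each $c\in K$ as a word over the alphabet $S$. Fix a linear order on $S$. For a variable $X$, list the atoms $B$ anchored at $X$ in increasing order of $B\alpha_c$. Let $w(X)$ be the concatenation, over this list, of the words

$$(B\alpha_c)\,w(Y_1)\cdots w(Y_b),$$

where $Y_1,\dots,Y_b$ are the outputs of $B$. Put $\mathrm{code}(c)=w(X_0)$. Each atom has one anchor, which is shallower than its outputs, and each variable other than the root is an output of one atom. So $\mathrm{code}(c)\in S^\ell$ lists every fact of $G_c$ exactly once, and distinct clauses have distinct codes.

A *layered automaton* $\mathcal A$ has disjoint sets of states $Q_0,\dots,Q_\ell$, called layers, where $Q_0$ and $Q_\ell$ are singletons. It has a partial transition function $(q,\varphi)\mapsto q\cdot\varphi$ from $Q_{t-1}\times S$ to $Q_t$. It *accepts* a word of $S^\ell$ if the run from $Q_0$ is defined to the end. We write $|\mathcal A|$ for its number of states.

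We want an interpretation that runs $\mathcal A$ on the code of an unknown clause. The obstacle is that an interpretation can allow a variable to have certain atoms, but cannot require it to have them. The next proof overcomes this by counting, an idea also found in [19].

**Lemma 9.** *Suppose the clauses of $K$ have fan-out at most a constant $\Delta$. From $S$ and a layered automaton $\mathcal A$ one can compute, in time $(n|\mathcal A|)^{O(1)}$, an interpretation $I(\mathcal A)$ such that for all $c\in K$,*

$$c\text{ is false in }I(\mathcal A)\iff\mathcal A\text{ accepts }\mathrm{code}(c).$$

**Proof.** The *anchor position* of a fact of $S$ is its leftmost input position of greatest level. By Lemma 8(e), this agrees with the anchors of body atoms.

The constants of $I(\mathcal A)$ are the tuples

$$e=(u;\ \varphi_1,\dots,\varphi_r;\ q_0,\dots,q_r),\qquad 0\le r\le\Delta .$$

Here $u$ is an address, $\varphi_1<\dots<\varphi_r$ are facts of $S$ with $u$ in the anchor position, and $q_0,\dots,q_r$ are states in strictly increasing layers. Put $\mathrm{in}(e)=q_0$ and $\mathrm{out}(e)=q_r$. For $u=o$ we require $\mathrm{in}(e)\in Q_0$ and $\mathrm{out}(e)\in Q_\ell$.

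Take a fact $\varphi\in S$ and replace each argument by a constant with that address. Let $e$, written as above, be the constant in the anchor position. Let $e_1,\dots,e_b$ be the constants in the output positions. The resulting atom belongs to $I(\mathcal A)$ if $\varphi=\varphi_i$ for some $i$ and

$$\mathrm{in}(e_1)=q_{i-1}\cdot\varphi,\qquad \mathrm{in}(e_{t+1})=\mathrm{out}(e_t)\quad(1\le t<b),\qquad \mathrm{out}(e_b)=q_i. \tag{1}$$

For $b=0$, condition (1) reads $q_i=q_{i-1}\cdot\varphi$. As $a$ and $\Delta$ are constants, the construction takes polynomial time.

Replacing constants by their addresses maps $I(\mathcal A)$ into $S$. By Lemma 8(b), any $\theta$ with $\mathrm{body}(c)\theta\subseteq I(\mathcal A)$ therefore gives each variable $X$ the address $X\alpha_c$. By Lemma 8(d), it makes the head false. So $c$ is false in $I(\mathcal A)$ exactly when such a $\theta$ exists.

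Suppose $\mathcal A$ accepts $\mathrm{code}(c)$. Give $X$ the constant consisting of its address, the facts $B\alpha_c$ for the atoms $B$ anchored at $X$, and the states of the run at the start of $w(X)$ and after each of its constituent words. These constants satisfy (1), so $\theta$ exists.

Conversely, suppose $\theta$ exists. Let $\mathrm{span}(X)$ be the layer of $\mathrm{out}(X\theta)$ minus the layer of $\mathrm{in}(X\theta)$. We claim that

$$\mathrm{span}(X)\ge|w(X)|,$$

and that in case of equality the word $w(X)$ leads from $\mathrm{in}(X\theta)$ to $\mathrm{out}(X\theta)$.

We argue by induction from the deepest variables. The span of $X$ is the sum over $i$ of the gaps between the layers of $q_{i-1}$ and $q_i$ in $X\theta$. Every atom anchored at $X$ appears in the list of $X\theta$ as some $\varphi_i$, and different atoms give different $i$. If the atom has outputs $Y_1,\dots,Y_b$, then by (1) its gap is

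$$1+\sum_t\mathrm{span}(Y_t)\ \ge\ 1+\sum_t|w(Y_t)|.$$

Any further entry of the list contributes a gap of at least $1$. This proves the inequality. Equality forces that there are no further entries and that equality holds for all the $Y_t$. Condition (1) then joins their runs into a run on $w(X)$, which proves the claim.

At the root, $\mathrm{span}(X_0)=\ell=|w(X_0)|$. Hence $\mathcal A$ accepts $\mathrm{code}(c)$. $\square$

The third lemma finds $k$ independent indices in any large set of words. Each index is read from its own block, so an automaton has to store only one of them at a time. The technique is that of block sources [10] and universal hashing [7].

**Lemma 10.** *Let $V\subseteq\Sigma^\ell$ with $|V|\ge(20kv|\Sigma|\ell)^k$. There are $0\le t_0<\dots<t_k=\ell$ with the following property. Choose $g_t(\sigma)\in\mathbb Z_v$ independently and uniformly for $1\le t\le\ell$ and $\sigma\in\Sigma$, and put*

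$$h_i(w)=\sum_{t_{i-1}<t\le t_i}g_t(w_t).$$

*Then for each $z\in\mathbb Z_v^k$, with probability at least $19/20$ some $w\in V$ has $(h_1(w),\dots,h_k(w))=z$.*

**Proof.** Let $r=20kv$. We construct sets $V_k=V,V_{k-1},\dots,V_0$ such that the words of $V_i$ have a common length $t_i$, $|V_i|\ge(r|\Sigma|\ell)^i$, and every word of $V_{i-1}$ is a prefix of at least $r$ words of $V_i$.

Given $V_i$ with $i\ge1$, call a word *heavy* if it is a prefix of at least $r$ words of $V_i$. The empty word is heavy, and no word of $V_i$ is. Charge each word of $V_i$ to its longest heavy prefix. A heavy word $u$ receives fewer than $r|\Sigma|$ charges, since each word charged to it extends some $u\sigma$ that is not heavy. Thus there are at least $|V_i|/(r|\Sigma|)$ heavy words. They have at most $\ell$ different lengths. Let $V_{i-1}$ consist of those of the most frequent length.

Now fix $z$ and $u_0\in V_0$. Suppose $u_{i-1}\in V_{i-1}$ has been chosen using only the $g_t$ with $t\le t_{i-1}$. Take $r$ of its extensions in $V_i$. Any two differ at some position of the $i$th block, so their $h_i$-values are uniform and pairwise independent. By Chebyshev's inequality, all of them miss $z_i$ with probability at most $v/r=1/(20k)$. Otherwise let $u_i$ be one with value $z_i$. All $k$ steps succeed with probability at least $19/20$, and then $w=u_k$ is as required. $\square$

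**Lemma 11.** *Let $L$ be a moded bias of bounded fan-out whose clauses can be learned with $\varepsilon=\delta=1/10$ in time $T(n)\,m^{O(1)}$, where $T(n)\ge1$. If $v\ge n$ and*

$$N(n)\ge n^C(20kv\,n^C)^k, \tag{2}$$

*then $\tau_k(v)\le C_k\,T(n)^\kappa\,v^{c'}$, where $\kappa$ is an absolute constant.*

**Proof.** Take $K$ and $S$ from Lemma 8. By (2), Lemma 10 applies to the set of codes of $K$. The junta learner has $S$, the numbers $t_i$ and the clause learner's advice built in. It begins by choosing the $g_t$ at random.

For a truth table $f$ on $k$ bits and $x\in\{0,1\}^{\mathbb Z_v}$, let $\mathcal A_{f,x}$ accept $w$ exactly when

$$f(x_{h_1(w)},\dots,x_{h_k(w)})=0 .$$

Its state holds the partial sum for the current block and one bit for each completed block. So $v2^k$ states per layer suffice, and $I(\mathcal A_{f,x})$ can be computed in time $C_kv^{O(1)}$.

For each of the $2^{2^k}$ tables $f$, translate junta examples $(x,y)$ into examples $(I(\mathcal A_{f,x}),y)$ and run the clause learner within its time bound. Compose each resulting circuit with the translation. Return the circuit that does best on $O(2^k)$ fresh examples.

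Let the target junta have table $f$ and indices $z$. With probability at least $19/20$, the code of some $c\in K$ hashes to $z$. By Lemma 9, $c$ is then true in $I(\mathcal A_{f,x})$ exactly when the junta has value $1$ at $x$. The run for this $f$ thus sees independent examples labelled by $c$, and achieves error $1/10$ with probability at least $9/10$.

By Hoeffding's inequality, with probability at least $19/20$ all the empirical errors in the last step are within $1/20$ of the true errors. The returned circuit therefore has error at most $1/5$ with probability at least $4/5$. The exponent $\kappa$ accounts for evaluating circuits and for converting the algorithm into a circuit. $\square$

**Proof of Theorem 7.** That (ii) implies (i) was noted in Section 3.

(1) *Condition (iii) implies (ii).* Eliminate never removes a clause of $W$, so its output entails $W$. A fixed theory that rejects a random model with probability above $\varepsilon$ is true in $R$ drawn models with probability at most $e^{-\varepsilon R}$. A union bound over the $2^{N(n)}$ theories shows that the sample in Fig. 1 suffices.

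To evaluate a clause, try the polynomially many assignments to its head variables that make the head false. For each, test whether it extends to the body. For bounded treewidth this takes polynomial time [13].

(2) *Condition (i) implies sparsity.* Suppose $L$ is not sparse. For each $k$, inequality (2) then holds with $v=n$ for infinitely many $n$. Since $T(n)$ is polynomial, Lemma 11 gives $\tau_k(n)\le C_kn^{c''}$ for these $n$. This contradicts (J).

(3) *Condition (i) implies bounded treewidth.* Here we combine the grid embedding of [15, 16] with Schapire's observation [25] that learnable concepts have small circuits. Suppose the treewidth is unbounded. Fix $k$ and put $d=12k^2$.

A *constraint instance* consists of relations $R_{ij}\subseteq\mathbb Z_v^2$ for $1\le i,j\le d$, where each $R_{ii}$ is contained in the diagonal. A solution is a tuple $y\in\mathbb Z_v^d$ with $(y_i,y_j)\in R_{ij}$ for all $i,j$.

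(a) *One clause decides all constraint instances.* Every graph of sufficiently large treewidth has the $d\times d$ grid as a minor [23]. Deleting the head variables lowers treewidth by at most $a$. So the graph of some $c\in L$ has such a minor, with branch sets $V_{ij}$ that avoid the head variables.

For $X\in V_{ij}$, create the constants $(X,y,z)$ with $(y,z)\in R_{ij}$. For any other variable $X$, create the single constant $(X)$. Two constants $(X,y,z)$ and $(X',y',z')$, with $X\in V_{ij}$ and $X'\in V_{i'j'}$, *conflict* if $i=i'$ and $y\ne y'$, or if $j=j'$ and $z\ne z'$. Let $I$ contain all instances of body atoms obtained by replacing their variables with corresponding constants, no two of which conflict.

A solution gives a substitution mapping the body into $I$. Conversely, any such substitution induces a map from the body to itself. By Lemma 8(b), applied to the bias $\{c\}$, this map is the identity. Each row $\bigcup_jV_{ij}$ is connected, so its variables share a first value $y_i$. Each column likewise shares a second value $z_j$. The diagonal gives $y_i=z_i$, and so $y$ is a solution. By (M4), the instantiated head is not in $I$. Hence $c$ is false in $I$ exactly when the instance is solvable.

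(b) *Constraint instances have small circuits.* The clause $c$ depends only on $k$, and $I$ has size $C_kv^{O(1)}$. By (i), for every distribution on instances, some circuit of size $C_kv^{O(1)}$ decides solvability with error at most $1/10$. By the minimax theorem, some distribution on these circuits errs on each instance with probability at most $1/10$.

There are at most $2^{d^2v^2}$ instances, so the majority of some $O(d^2v^2)$ circuits is right on all of them. Fixing the $y_i$ one at a time, we obtain circuits of size $C_kv^{O(1)}$ that find a solution when there is one.

(c) *These circuits learn juntas.* Let $v$ be large and draw $R=\lceil5k\log v\rceil$ examples. The probability that some $k$-junta of error above $1/4$ fits them is at most $v^k2^{2^k}(3/4)^R<1/3$. It therefore suffices to find a fitting junta.

Divide the examples into at most $11k^2$ groups of size at most $(\log v)/k$. For each table $f$, form an instance with one unknown for each index $z_i$ and one for each group. A group's unknown lists $k$ bits for each of its examples, so it has at most $v$ values. Unary constraints say that $f$ maps the listed bits to the labels. Binary constraints say that the $i$th bit listed for an example $x$ is $x_{z_i}$.

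There are at most $d$ unknowns, and the solutions give exactly the fitting juntas with table $f$. Trying all $f$ yields $\tau_k(v)\le C_kv^{c''}$ for all large $v$. As $k$ was arbitrary, this contradicts (J). $\square$

In particular, under (J), a set of non-tautological chain clauses is learnable with advice exactly when it is sparse.

For bounded treewidth and constant $\varepsilon,\delta$, Eliminate takes time $N(n)^2(nm)^{O(1)}$ whether or not $L$ is sparse. The next corollary matches this up to a polynomial.

**Corollary 12.** *Assume (J⁺). There is a $\gamma'>0$, depending only on $\gamma$, with the following property. If the clauses of a moded bias of bounded arity and fan-out can be learned with $\varepsilon=\delta=1/10$ in time $T(n)\,m^{O(1)}$, where $T(n)\ge1$, then $T(n)\ge N(n)^{\gamma'}/\mathrm{poly}(n)$.*

**Proof.** Put $\gamma'=\gamma/(4\kappa)$. Fix $k$ with $\gamma k\ge2c'+2$, where $c'$ comes from Lemma 11. The claim is trivial for bounded $n$, and also when $N(n)^{1/2}<n^C(40kn^C)^k$. Otherwise $v=\lceil N(n)^{1/(2k)}\rceil$ satisfies $v\ge n$ and (2). Hence

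$$(v/k)^{\gamma k}\le C_kT(n)^\kappa v^{c'}.$$

For large $n$ this gives $T(n)^\kappa\ge v^{\gamma k/2}\ge N(n)^{\gamma/4}$. $\square$

A *statistical query* learner [21] sees no examples. It asks for expectations of $[-1,1]$-valued functions of a labelled example, and receives answers correct to within a tolerance $\lambda$. For such learners no hardness hypothesis is needed.

**Corollary 13.** *Let $L$ be a moded bias of bounded arity and fan-out. Suppose a statistical query learner learns the clauses of $L_n$ to error $1/4$ with probability $2/3$, using $R$ queries of tolerance $\lambda$. Then*

$$R/\lambda^2+4\ \ge\ \tfrac23\,N(n)/n^C .$$

*This holds already for one fixed distribution on interpretations of size polynomial in $n$.*

**Proof.** Choose $g_t(\varphi)\in\mathbb Z_2$ independently and uniformly. Let $\mathcal A_g$ accept $w$ when $\sum_tg_t(w_t)=1$; it needs two states per layer. Use the distribution of $I(\mathcal A_g)$. By Lemma 9, the $\pm1$-valued labels $\chi_c$ of the clauses $c\in K$ are orthonormal.

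We now argue as in [4]. Write a query as $\psi_0(I)+y\,\psi_1(I)$, where $y=\pm1$ is the label and $|\psi_1|\le1$. Fix the learner's random choices and answer every query with $\mathrm E[\psi_0]$. By Bessel's inequality, each answer is invalid for at most $1/\lambda^2$ targets. The final hypothesis has correlation at least $1/2$ with at most four of the $\chi_c$. So the learner fails on all but $R/\lambda^2+4$ targets in $K$. Averaging over its random choices gives the bound. $\square$

The dichotomy also holds in the normal setting of inductive logic programming, in the form where each example carries its own facts. An example is a pair $(I,E)$, with $E$ a ground atom, and it is positive when $W\cup I\models E$. Call a bias *nonrecursive* if all its clauses have heads and no head predicate occurs in any of its bodies.

**Corollary 14.** *Assume (J), and let $L$ be a nonrecursive moded bias of bounded arity and fan-out. In the normal setting, for learners with advice, the clauses of $L$ are PAC-learnable if and only if $L$ is sparse and has bounded treewidth. The same holds for its theories.*

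**Proof.** If both conditions hold, remove from $L_n$ every clause that derives a negative example. Derivations have one step, so the remaining theory fits the sample and can be evaluated in polynomial time. The union bound in part (1) above applies again.

For the converse, the construction in part (3) already works, because the instantiated head there is a fixed atom $E$. To obtain sparsity, we make the instantiated head in Lemma 9 fixed as well.

An accepting run assigns to each head variable an address, a list of facts and a list of states. The address, the facts and the *layers* of the states depend only on the clause. Call these data, for all head positions, its *profile*. There are $n^{O(1)}$ profiles. Let $K'\subseteq K$ be a largest set of clauses with a common profile.

The layers in this profile cut the positions $1,\dots,\ell$ into at most $b=a(\Delta+1)+1$ intervals. On one interval, the codes of $K'$ have at least $|K'|^{1/b}$ distinct subwords. If $L$ is not sparse, this number is not polynomially bounded.

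Apply the proof of Lemma 11 to these subwords. Pad each automaton before and after the interval with single-state layers in which every letter is allowed. Every layer in the profile now has a single state, so all accepted clauses of $K'$ derive the same atom $E$. If the code of $c\in K'$ is rejected, then $I(\mathcal A)$ is a model of $c$ that does not contain $E$.

Thus $(I(\mathcal A),E)$ is positive exactly when $\mathcal A$ accepts. After complementing labels, we contradict (J) as in part (2). $\square$

## 5. Unbounded fan-out and repeated calls

Lemma 9 needs bounded fan-out. Without it, we can still bound the size of a learnable bias by considering theories in place of single clauses.

**Theorem 15.** *Let $L$ be a moded bias of bounded arity whose theories are PAC-learnable.*

- *(a) If $N(n)\ge n^{C(2v+1)}$, then CNF formulas with $s$ clauses on $v$ variables are learnable with advice in time polynomial in $n,s,1/\varepsilon,1/\delta$.*
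- *(b) Under (J), $N(n)\le2^{n^{o(1)}}$.*
- *(c) Under (J⁺), $N(n)\le n^{O(\log n)}$.*

**Proof.** (a) Take $K$ and $S$ from Lemma 8. There are at least $n^{2Cv}\ge(|S|+1)^{2v}$ distinct sets $G_c\subseteq S$. By Sauer's lemma [24], a family of subsets of $S$ that shatters no set of size $2v$ has at most $(|S|+1)^{2v-1}$ members. So some set

$$Z=\{\varphi_{i,b}: i\in\mathbb Z_v,\ b\in\{0,1\}\}\subseteq S$$

of size $2v$ is shattered, meaning that each of its subsets has the form $G_c\cap Z$.

Translate an assignment $x$ into $I_x=S\setminus\{\varphi_{i,x_i}:i\in\mathbb Z_v\}$. Given a propositional clause, choose $c\in K$ so that $G_c\cap Z$ consists of the facts $\varphi_{i,b}$ for its literals "$x_i=b$". By Lemma 8(b) and (d), $c$ is true in $I_x$ exactly when $G_c\not\subseteq I_x$. This happens exactly when $x$ satisfies the propositional clause. Every CNF formula thus becomes a theory over $L_n$ with no more clauses.

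(b) A $k$-junta has a CNF formula with at most $2^k$ clauses. Suppose $\log N(n)\ge n^\beta$ for some $\beta>0$ and infinitely many $n$. Then (a) applies with $v=\lfloor n^{\beta/2}\rfloor$ for infinitely many $n$. For every $k$ it gives $\tau_k(v)\le C_kv^{c'}$, contradicting (J).

(c) Let $n$ be large and $k=\lceil\log n\rceil$. Suppose (a) applies to some $v\ge2k$. Since $2^k\le2n$, we obtain

$$(v/k)^{\gamma k}\le\tau_k(v)\le n^{c'}\le2^{c'k}.$$

Hence $v\le2^{c'/\gamma}k$. So the premise of (a) fails for some $v=O(\log n)$, which is the claim. $\square$

The bound in (c) cannot be lowered to a polynomial. Its exponent is tight up to a factor $O(\log\log n)$.

**Example 16.** *There is a moded bias with $N(n)=n^{\Omega(\log n/\log\log n)}$ whose theories are PAC-learnable.*

Give all predicates the mode $(+,-)$. For $b\ge1$, let $t=\lfloor b/\log(b+1)\rfloor$. For each $z\in\{0,\dots,2^b-1\}^t$, include the headless clause whose body consists of $t$ paths from the root, the $i$th having $2^b+z_i$ atoms with predicate $p_i$. Then $N(n)\ge2^{bt}$ whenever $t2^{b+1}\le n$, which gives the stated growth. Every clause of $L_n$ has $2^b\le n$.

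For a constant $u$ of an interpretation, let $\mu_i(u)$ be the greatest length, capped at $2^{b+1}-1$, of a $p_i$-walk from $u$, minus $2^b$. The clause for $z$ is false exactly when $\mu(u)\ge z$ coordinatewise for some $u$.

A *dyadic box* is a product of $t$ dyadic subintervals of $\{0,\dots,2^b-1\}$. The set of points above $z$ is a union of at most $(b+1)^t\le n$ such boxes, and every point lies in at most $n$ of them. Say that an interpretation has the *feature* $(b,\text{box})$ if some $\mu(u)$ lies in the box.

Each interpretation has polynomially many features, computable in polynomial time, and each feature has a description of $O(\log^2n)$ bits. A theory of $s$ clauses is false exactly when one of at most $sn$ features is present. This is a disjunction in a large attribute space, as in [3].

Given $R$ examples, greedily cover the negative ones by features that occur in no positive one, as in [17]. This uses $O(sn\log R)$ features, so Occam's razor [6] gives PAC-learnability.

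If repeated calls are allowed, an exponentially large bias can be learnable even in the sense of Definition 5. The reason is that subsumption has long chains, a phenomenon studied in [2].

**Example 17.** *There is a bias of fan-out at most $3$ that satisfies (M1), (M2) and (M4), has $2^{\Omega(\sqrt n)}$ inequivalent clauses in $L_n$, and is learnable from positive examples with one-sided error.*

Use the predicates $\mathit{next}(+,-)$ and $\mathit{one}(+)$. A path of $\mathit{next}$-atoms from the root spells a binary word, with a $1$ at each non-root variable that satisfies $\mathit{one}$.

For $t\ge1$ and $z\in\{0,1\}^t$, the headless clause $c_z$ has a main path $X_0,\dots,X_t$ spelling $z$. For each $i$ with $z_i=1$, a side path leaves $X_{i-1}$ and completes the word $z_1\cdots z_{i-1}01^{t-i}$. The clause has at most $3t^2$ atoms.

For words of the same length, $\mathrm{body}(c_z)$ maps into $\mathrm{body}(c_{z'})$ exactly when $z\le z'$ lexicographically. Suppose first that $z<z'$, with first difference at $i$. Map $X_i$ and everything below it onto the $i$th side path of $c_{z'}$, and map the rest identically. Conversely, any such map sends the main path of $c_z$ onto a full path of $c_{z'}$. The word on that path dominates $z$ bitwise and is at most $z'$ lexicographically, so $z\le z'$.

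For each $t$, the $2^t$ clauses therefore form a strict chain under entailment. Their bodies are trees, so they can be evaluated in polynomial time. For each $t\le n$, binary search finds the least $z$, if there is one, such that $c_z$ is true in all the examples. These clauses together entail the target. There are $2^{O(n^2)}$ possible outputs, so polynomially many positive examples suffice.

## 6. Related work and conclusions

Haussler [18] proved an early hardness result for learning existential conjunctions. Cohen [11] showed that the language of all chain clauses is cryptographically hard to predict. The view of a clause as a word and an example as an automaton comes from his dual DFA problem. Ten Cate, Funk, Jung and Lutz [8] proved that no class of conjunctive queries containing all path queries is properly learnable unless $\mathrm{RP}=\mathrm{NP}$. These results require the class to contain a specified hard language. The sparsity bound of Theorem 7 requires only that it contain many moded clauses of bounded fan-out.

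Grohe [15] classified arbitrary recursively enumerable classes of conjunctive queries of bounded arity by their complexity of *evaluation*. Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, the criterion is bounded treewidth of the cores. The treewidth part of our theorem adapts that line of work. The new condition for learning is sparsity, and its necessity is our main contribution. The dichotomy of Chen and Valeriote [9] concerns a different problem, in which the structure is fixed and the queries are unrestricted. In cryptography, the closest analogue we know is the hardness of learning with errors for secrets drawn from any source of sufficient entropy [14].

For moded biases of bounded arity and fan-out, and under (J), our results settle how far the theorem of [12] extends. Negative examples, two-sided error, arbitrary hypotheses and the restriction to one target clause make no further bias learnable. For nonrecursive biases of this kind, the normal setting and learning from interpretations have the same learnable biases. The conclusion is specific to learning from random examples, since unions of conjunctive queries become learnable when membership queries are allowed [8].

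We have not classified all function-free biases. Examples 16 and 17 show that a full classification needs a finer measure than the number of inequivalent clauses. It is also open whether the largest learnable moded biases have size closer to $n^{\log n/\log\log n}$ or to $n^{\log n}$.
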